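# Invariance and Sharp Convergence Rates for Reversible Jump PDMP Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

Reversible jump samplers based on piecewise deterministic Markov processes (PDMPs) remove a variable from a model when its coefficient reaches zero and bring it back after a random time. Existing theory gives sufficient conditions for the posterior to be invariant, but no rate of convergence. We first give a necessary and sufficient condition for invariance, which allows unbounded velocities and non-reversible moves between models. We then determine the $L^2$ relaxation time of the reversible jump ZigZag sampler with sufficient refreshment, for spike-and-slab posteriors whose potential has bounded Hessian. Up to universal constants, it is the inverse spectral gap of an explicit Dirichlet form. For strongly convex potentials we compare it with a birth–death chain on models in which all parameters have been integrated out. The loss depends on the condition number but not on the number of variables.

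## 1 Introduction

PDMP samplers, such as ZigZag (Bierkens et al., 2019) and the Bouncy Particle Sampler (Bouchard-Côté et al., 2018), follow deterministic paths and change velocity at random times. Chevallier, Fearnhead and Sutton (2020), henceforth CFS, adapted them to variable selection. For bounded velocities, their Theorem 1 derives an identity that any stationary density must satisfy. Their Theorems 2 and 3 give pairwise balance conditions under which the intended target satisfies this identity.

Later work has concentrated on invariance. Chevallier et al. (2024) proved it for a broad class of PDMPs with boundaries, under Davis's standard conditions and an integrable event rate. Bierkens et al. (2023a) introduced the related sticky samplers, proved ergodicity of sticky ZigZag, and studied its mixing time heuristically. Bierkens et al. (2023b) gave sufficient conditions based on skew detailed balance, and Shiba et al. (2026) gave flux balance conditions for submodels that are manifolds. Chin and Nishimura (2025) compared asymptotic variances of sticky samplers for independent coordinates. We know of no convergence rate for a reversible jump PDMP sampler. The trans-dimensional results of Qin (2023) concern discrete-time chains.

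For a single model, rates are known through hypocoercivity (Andrieu et al., 2021; Lu and Wang, 2022). Eberle et al. (2025) extended that theory to some boundary problems, including a one-dimensional lift of sticky Brownian motion. Variable selection brings two further difficulties. The test functions used in hypocoercivity do not satisfy the boundary conditions at zero, and there are $2^d$ models, so constants cannot be allowed to accumulate from one model to the next.

We strengthen the theorems of CFS in two ways. Theorem 1 shows that the target is invariant exactly when the jump kernel preserves one explicit measure, provided that measure is finite. Theorem 2, our main result, bounds the convergence of the reversible jump ZigZag sampler from both sides. The bounds match up to universal constants, uniformly in the dimension, the prior inclusion probabilities and the removal probabilities. Theorem 3 then relates the rate to a finite chain on models.

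Several tools are borrowed. Theorem 1 combines a last-exit decomposition with a Rice formula of the type studied by Borovkov and Last (2012). Theorem 2 uses the auxiliary functional of Dolbeault et al. (2015), and its within-model estimates are close to those of Andrieu et al. (2021) and Lu and Wang (2022). Theorem 3 is a decomposition argument in the manner of Madras and Randall (2002). The new ingredients are a Bochner identity across models, which pays for the violated boundary conditions, and a dimension-free trace inequality.

Section 2 fixes notation, Section 3 states the results and Section 4 applies them. All proofs are in the appendix.

## 2 PDMP Samplers and Model Choice

### 2.1 Variable Selection

A model is a set $\gamma\subset\{1,\dots,d\}$. Its parameter space is $\mathbb R^\gamma=\{x\in\mathbb R^d:x_j=0\text{ for }j\notin\gamma\}$. The target $\pi$ is a probability measure on the disjoint union of these spaces, with density $\pi_\gamma$ on $\mathbb R^\gamma$. We write $\pi(\gamma)$ for the mass of model $\gamma$.

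Theorem 1 concerns general targets. Theorems 2 and 3 concern targets of the form

$$
\pi(dx)\propto e^{-U(x)}\prod_{j=1}^d\big(\kappa_j\,dx_j+\delta_0(dx_j)\big),\qquad U\in C^2(\mathbb R^d),\quad \|\nabla^2U\|_{\rm op}\le L, \tag{1}
$$

with $\kappa_j>0$ and $L>0$. For example, independent priors $wN(0,c^2)+(1-w)\delta_0$ give $\kappa_j=w/\{(1-w)\sqrt{2\pi c^2}\}$. In that case $U$ is the negative log-likelihood plus $|x|^2/(2c^2)$.

### 2.2 PDMP Samplers

Each model has a PDMP on $E_\gamma=\mathbb R^\gamma\times\mathcal V^\gamma$, where $\mathcal V^\gamma\subset\mathbb R^\gamma$ is closed. Between events it follows $(\dot x,\dot v)=(v,\Phi_\gamma(x,v))$, with $\Phi_\gamma$ smooth. Events occur at rate $\lambda$ and change only the velocity. We assume the following.

**(H1)** The process is non-explosive and $\lambda$ is bounded on compact sets. A flow segment of finite duration contains finitely many times at which $x_j=0\ne v_j$ for some $j$.

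**(H2)** The process has an invariant measure $\nu_\gamma=n_\gamma(x,v)\,dx\,\omega_\gamma(dv)$ with $x$-marginal $\pi_\gamma$. Here $n_\gamma$ is continuous and $\omega_\gamma$ is a Radon measure.

The last condition in (H1) is automatic for straight-line flows. Let $E$ be the disjoint union of the $E_\gamma$, and let $\nu=\sum_\gamma\nu_\gamma$.

For ZigZag applied to (1), $\mathcal V^\gamma=\{\pm1\}^\gamma$ and $\Phi_\gamma=0$. The component $v_j$ changes sign at rate $r_j=(v_j\partial_jU)^+$, and the whole velocity is redrawn uniformly at rate $\rho>0$. It is standard that (H1) and (H2) hold with uniform velocities (Bierkens et al., 2019; Durmus et al., 2021).

## 3 Reversible Jump PDMP Samplers

For $j\in\gamma$ let

$$
\Gamma_{\gamma,j}=\{(x,v)\in E_\gamma:\ x_j=0,\ v_j\ne0,\ x_i\neq0\text{ for }i\in\gamma\setminus\{j\}\},
$$

and let $\Gamma$ be the union of these sets. A time $s>0$ is a *crossing* if the state satisfies $Z_{s-}\in\Gamma$. The flux measure $\sigma$ on $\Gamma$ equals $|v_j|\,n_\gamma(x,v)\,dx_{\gamma\setminus\{j\}}\,\omega_\gamma(dv)$ on $\Gamma_{\gamma,j}$.

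A sampler is specified by a measurable $p:\Gamma\to[0,1]$, a measurable rate $\beta:E\to[0,\infty)$ bounded on compact sets, and a Markov kernel $K$ on $E$. It follows the PDMP of its current model until a *jump*. Each crossing triggers a jump with probability $p(Z_{s-})$, and jumps also occur at rate $\beta(Z_s)$. At a jump, the new state is drawn from $K(Z_{s-},\cdot)$.

### 3.1 Invariant distribution

Define the measure $\eta=p\sigma+\beta\nu$ on $E$.

**Theorem 1.** *Assume (H1) and (H2).*

*(a) Suppose $\eta(E)<\infty$. The sampler started from $\nu$ is non-explosive and stationary if and only if $\eta K=\eta$.*

*(b) Suppose $\eta(E)=\infty$. If $\eta K=\eta$ and the sampler started from $\nu$ is non-explosive, then it is stationary.*

In CFS, a jump from $\Gamma_{\gamma\cup\{j\},j}$ applies a position-preserving map $g_j$ into $E_\gamma$. Variable $j$ returns at rate $\beta_j(z)$, using a kernel $Q_j(z,\cdot)$ carried by $g_j^{-1}(z)$. For such samplers, $\eta K=\eta$ is equivalent to

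$$
(\beta_j\nu_\gamma)Q_j=p\,\sigma|_{\Gamma_{\gamma\cup\{j\},j}}\qquad\text{for all }\gamma\text{ and }j\notin\gamma. \tag{2}
$$

To obtain (2), restrict $\eta K=\eta$ to the states of $E_{\gamma\cup\{j\}}$ in which $x_j$ is the only active coordinate equal to zero. Conversely, applying $g_j$ to (2) shows that $K$ exchanges $\beta_j\nu_\gamma$ and $p\,\sigma|_{\Gamma_{\gamma\cup\{j\},j}}$.

The conditions in Theorems 2 and 3 of CFS are (2) written in densities. They therefore give invariance without bounded velocities or an integrable $\lambda$, and they are necessary when $\eta$ is finite. With bounded velocities these samplers cannot explode, so (b) covers infinite $\eta$ in the setting of CFS.

### 3.2 Rate of convergence

Now take the target (1) and the ZigZag sampler of CFS, with refreshment rate $\rho$. When $x_j$ crosses zero, variable $j$ is removed with probability $p_j\in(0,1]$. An absent variable $j$ is added at rate $\beta_j=p_j\kappa_j$, with a uniformly chosen sign. Theorem 1 shows that $\nu$ is invariant.

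Let $P_t$ be the semigroup, and let $\|P_t\|_0$ be its norm on the mean-zero functions in $L^2(\nu)$. The relaxation time is

$$
t_{\rm rel}=\inf\{t:\|P_t\|_0\le e^{-1}\}.
$$

For a function $g(\gamma,x)$ that is locally $H^1$ on each model, set

$$
\delta_jg(\gamma,x)=g(\gamma\cup\{j\},x)-g(\gamma,x),\qquad j\notin\gamma,\ x\in\mathbb R^\gamma,
$$

where the first term is a trace. We put $\delta_jg=0$ if $j\in\gamma$, and $\partial_jg=0$ if $j\notin\gamma$. Define

$$
\mathcal E(g)=\frac1\rho\int|\nabla g|^2\,d\pi+\sum_j\beta_j\int(\delta_jg)^2\,d\pi,\qquad
\Lambda=\inf_g\frac{\mathcal E(g)}{\operatorname{Var}_\pi(g)}.
$$

The infimum is over non-constant $g$ in $\mathcal D=\{g\in L^2(\pi):\mathcal E(g)<\infty\}$.

**Theorem 2.** *For every target of the form (1), every $\rho>0$, all $p_j\in(0,1]$ and all $t\ge0$,*

$$
\frac{1-\Lambda t}{1+\Lambda t}\le\|P_t\|_0\le\exp\Big(\frac12-\frac{\Lambda t}{44(1+L/\rho^2)}\Big).
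$$

*Thus the sampler converges exponentially in $L^2(\nu)$ if and only if $\Lambda>0$, and*

$$
\frac{0.46}{\Lambda}\le t_{\rm rel}\le\frac{66(1+L/\rho^2)}{\Lambda}.
$$

For $\rho\ge\sqrt L$ this places $\Lambda t_{\rm rel}$ in $[0.46,132]$. No convexity is assumed.

To interpret $\Lambda$, consider the birth–death chain on models (compare Stephens, 2000). It moves from $\gamma$ to $\gamma\cup\{j\}$ at rate $\beta_j$, and back at rate $\beta_j\pi(\gamma)/\pi(\gamma\cup\{j\})$. Its spectral gap is

$$
\Lambda_{\rm mod}=\inf_h\frac{\sum_\gamma\sum_{j\notin\gamma}\pi(\gamma)\beta_j\{h(\gamma\cup\{j\})-h(\gamma)\}^2}{\operatorname{Var}_\pi(h)}.
$$

Simulating this chain would require the marginal likelihoods, which the PDMP never computes.

**Theorem 3.** *For targets of the form (1):*

*(a) $\Lambda\le\min(L/\rho,\Lambda_{\rm mod})$.*

*(b) If the density proportional to $e^{-U}$ on $\mathbb R^d$ satisfies a Poincaré inequality, then $\Lambda>0$.*

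*(c) If $\nabla^2U\succeq mI$ with $m>0$, then*

$$
\frac1\Lambda\le\frac\rho m+\frac{2+36\rho L^2m^{-5/2}}{\Lambda_{\rm mod}}.
$$

Under (c), with $\rho=\sqrt L$, Theorems 2 and 3 give

$$
0.46\max\Big(\frac1{\sqrt L},\frac1{\Lambda_{\rm mod}}\Big)\le t_{\rm rel}\le132\Big(\frac{\sqrt L}{m}+\frac{38(L/m)^{5/2}}{\Lambda_{\rm mod}}\Big). \tag{3}
$$

The term $\sqrt L/m$ is the single-model bound of Lu and Wang (2022). The other term is the cost of model choice.

## 4 Examples

### 4.1 Other samplers

For the Bouncy Particle Sampler with standard Gaussian velocities and target (1), condition (2) holds with $\beta_j=p_j\kappa_j\sqrt{2/\pi}$. The new velocity component has density $\frac12|a|e^{-a^2/2}$. The measure $\eta$ is finite, so the velocities need not be truncated.

Theorem 1 also permits non-reversible moves between models. Take ZigZag with all $\kappa_j=\kappa$ and $p=1$, and let $j_1<\dots<j_r$ be the variables absent from $\gamma$.

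- In model $\gamma$, add $j_1$ at rate $\kappa$.
- When $x_{j_i}$ reaches zero in model $\gamma\cup\{j_i\}$ with $i<r$, replace $j_i$ by $j_{i+1}$, started at zero with a uniform sign.
- When $x_{j_r}$ reaches zero in model $\gamma\cup\{j_r\}$, move to $\gamma$.

The $r+1$ corresponding parts of $\eta$ are copies of $\kappa\nu_\gamma$, and $K$ permutes them cyclically. Hence $\nu$ is invariant.

### 4.2 Choice of tuning parameters

CFS ask for theory to guide the choice of removal probabilities. The form $\mathcal E$ increases with each $p_j$, so

$$
(\min_jp_j)\,\Lambda(\mathbf 1)\le\Lambda(p)\le\Lambda(\mathbf 1).
$$

For fixed $\rho\ge\sqrt L$, Theorem 2 shows that any choice with all $p_j\ge1/2$ minimises $t_{\rm rel}$ up to a universal factor. This includes the value $0.6$ used by CFS. Since $\mathcal E$ decreases with $\rho$, the choice $\rho=\sqrt L$ is optimal in the same sense among all $\rho\ge\sqrt L$.

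### 4.3 Regression

Use the prior $wN(0,c^2)+(1-w)\delta_0$, an $n\times d$ design matrix $X$, and $\rho=\sqrt L$.

For linear regression with unit noise variance and $X^\top X=nI$, we have $L=m=n+c^{-2}$. The birth–death chain is a product of two-state chains with gaps $\beta_j/\pi(j\in\gamma)$. By (3), up to universal constants,

$$
t_{\rm rel}\asymp\frac1{\sqrt{n+c^{-2}}}+\max_j\frac{\pi(j\in\gamma)}{\beta_j}.
$$

For logistic regression, (3) holds with $m=c^{-2}$ and $L=c^{-2}+\|X\|_{\rm op}^2/4$. Let $\Lambda_{\rm MH}$ be the gap of the collapsed Metropolis chain that proposes to change each variable at unit rate. Comparing Dirichlet forms gives $\Lambda_{\rm mod}\ge(\min_j\beta_j)\Lambda_{\rm MH}$. Spectral gap bounds for that chain therefore transfer to the PDMP.

No warm start is needed. The empty model is an atom of $\nu$, so the total variation error when starting there is at most $\frac12\pi(\emptyset)^{-1/2}\|P_t\|_0$. For logistic regression $\pi(\emptyset)\ge2^{-n}(1-w)^d$. The error is thus at most $\varepsilon$ once

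$$
t\ge\frac{44}{\Lambda}\Big(1+n\log2+d\log\frac1{1-w}+2\log\frac1\varepsilon\Big).
$$

In the robust regression example of CFS, the errors are a mixture of two centred normals. Then $U$ has bounded Hessian and is a bounded perturbation of a positive definite quadratic. Bounded perturbations preserve Poincaré inequalities, so Theorem 3(b) gives exponential convergence.

## 5 Discussion

Theorem 1 applies to general samplers, but our rates are for ZigZag with refreshment and targets of the form (1). The Bochner identity uses the product structure of the reference measure, and the boundary estimates use the fact that ZigZag flips one coordinate at a time. We have not obtained rates for the Bouncy Particle Sampler or for dependent inclusion indicators.

The two sides of Theorem 2 do not match when $\rho\ll\sqrt L$, and we do not know the best power of $L/m$ in (3). Finally, $\Lambda_{\rm mod}$ can be small when good models are separated by poor ones. Theorems 2 and 3(a) show that this sampler cannot overcome such a bottleneck.

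## Appendix A: Proofs

### A.1 Proof of Theorem 1

Let $M^K(ds,dz)$ be the mean measure of the pairs (jump time, pre-jump state), for the sampler with kernel $K$ started from $\nu$. Put $\bar\eta=ds\otimes\eta$.

**Lemma 1.** *If this sampler is non-explosive and stationary, then $M^K=\bar\eta$.*

*Proof.* Jumps at rate $\beta$ contribute $ds\otimes\beta\nu$. It remains to show that crossings have mean measure $ds\otimes\sigma$.

Fix $\gamma$ and $j\in\gamma$, and let $O=\{z\in E_\gamma:v_j>0,\ x_i\ne0\text{ for }i\in\gamma\setminus\{j\}\}$. The case $v_j<0$ is symmetric. Take a continuous $\varphi\ge0$ with compact support $S\subset O$, and set

$$
N_y=\sum_{0<s\le t}\varphi(Z_{s-})\mathbf 1\{x_j(s-)=y\}.
$$

A change of variables on each flow segment gives

$$
\frac1\epsilon\int_{-\epsilon}^0N_y\,dy=\frac1\epsilon\int_0^t\varphi(Z_s)\,v_j(s)\,\mathbf 1\{-\epsilon<x_j(s)<0\}\,ds.
$$

By stationarity and (H2), the mean of the right side tends to $t\int\varphi\,d\sigma$ as $\epsilon\downarrow0$. The path has finitely many segments and $v_j>0$ on $S$, so $N_y\to N_0$ as $y\uparrow0$. Fatou's lemma gives $\mathbb EN_0\le t\int\varphi\,d\sigma$. In particular, the number of crossings in any compact subset of $O$ has finite mean.

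Choose a compact $S'\subset O$ and $t_0>0$ such that the flow from $S$ remains in $S'$ for time $t_0$. Along this flow $x_j$ increases strictly. So between two times counted by $N_y$, either time $t_0$ elapses or an event or jump occurs from $S'$.

Let $N'$ count these events and jumps up to time $t$. It has finite mean, by the previous paragraph and local boundedness of $\lambda+\beta$. Since $N_y\le\|\varphi\|_\infty(1+t/t_0+N')$, dominated convergence gives $\mathbb EN_0=t\int\varphi\,d\sigma$. ∎

Let $P_t^0$ be the semigroup killed at the first jump. Let $H(z;ds,dz')$ be the law of the first jump time and pre-jump state. Neither depends on $K$. Write $*$ for composition in space and convolution in time. Then

$$
M^K=\sum_{n\ge1}M_n,\qquad M_1=\nu H,\qquad M_{n+1}=(M_nK)*H.
$$

Decomposing at the last jump before $t$ gives

$$
\mathbb P_\nu(Z_t\in\cdot,\ \text{no explosion by }t)=\nu P_t^0+\int_{(0,t]\times E}M^K(ds,dz)\,(KP^0_{t-s})(z,\cdot). \tag{4}
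$$

First take $K$ to be the identity. Jumps then have no effect, so the sampler is the within-model process, which is stationary. It has finitely many jumps in finite time, by (H1) and local boundedness of $\beta$. Lemma 1 and (4) give

$$
\bar\eta=\nu H+\bar\eta*H,\qquad \nu=\nu P^0_t+\int_0^t\eta P_s^0\,ds. \tag{5}
$$

Now suppose $\eta K=\eta$. Induction using the first identity in (5) gives $M_1+\dots+M_n\le\bar\eta$, so $M^K\le\bar\eta$. If $\eta$ is finite, the mean number of jumps by time $t$ is finite, and there is no explosion. By (4) and (5), the law of $Z_t$ is at most $\nu$. In the absence of explosion both are probability measures, so they agree. This proves (b) and sufficiency in (a).

Conversely, suppose $\eta$ is finite and the sampler is non-explosive and stationary. Lemma 1, (4) and (5) give

$$
\int_0^t\eta KP_s^0\,ds=\int_0^t\eta P_s^0\,ds.
$$

For bounded continuous $\varphi$ we have $P^0_s\varphi\to\varphi$ pointwise as $s\downarrow0$. Dividing by $t$ and letting $t\downarrow0$ gives $\eta K=\eta$. ∎

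### A.2 Proof of Theorem 2

Norms and inner products are those of $L^2(\nu)$, which contains $L^2(\pi)$. The operator $\Pi$ averages over the velocity, and $F_j$ flips $v_j$. Put $\theta=\sqrt L/\rho$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. For $R\ge1$ let $\chi_R(x)=\prod_j\chi(x_j/R)$.

#### The reversible operator

The form $\mathcal E$ is closed on $\mathcal D$, because traces are locally continuous in $H^1$. Let $A\ge0$ be its self-adjoint operator. Write $\mathcal E=\sum_j\mathcal E_j$, where $\mathcal E_j(g)=\rho^{-1}\|\partial_jg\|^2+\beta_j\|\delta_jg\|^2$.

Identify the union of the models with $(\mathbb R\sqcup\{\circ\})^d$, where $\circ$ means that a variable is absent. Let $\mathcal C_j$ consist of the functions $\phi$ on $\mathbb R\sqcup\{\circ\}$ that are continuous, compactly supported, smooth on each closed half-line, and satisfy

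$$
\phi'(0+)-\phi'(0-)=\rho p_j\{\phi(0)-\phi(\circ)\}. \tag{6}
$$

Let $\mathcal C$ be the span of the products $\phi_1\otimes\dots\otimes\phi_d$ with $\phi_j\in\mathcal C_j$. Define

$$
A_jg=\begin{cases}-\rho^{-1}(\partial_j^2g-\partial_jU\,\partial_jg),&j\in\gamma,\\-\beta_j\delta_jg,&j\notin\gamma.\end{cases}
$$

Integration by parts in $x_j$, using (6), gives $\langle A_jg,h\rangle=\mathcal E_j(g,h)$ for $g\in\mathcal C$ and $h$ absolutely continuous in $x_j$. Hence $A=\sum_jA_j$ on $\mathcal C$.

**Lemma 2.** *The space $\mathcal C$ is a core for $A$. For $g\in\mathcal C$ and $J=\rho^{-1}\nabla g$,*

$$
\sum_j\|A_jg\|^2+\sum_{i\ne j}\big(\|\partial_iJ_j\|^2+2\rho\beta_j\|\delta_jJ_i\|^2\big)\le\|Ag\|^2+2L\|J\|^2. \tag{7}
$$

*Proof.* Let $A^0$ be the operator for $U=0$, acting on $L^2$ of the product reference measure. For $d=1$, its domain consists of the functions in $H^1(\mathbb R)\cap H^2(\mathbb R\setminus\{0\})$ satisfying (6). Truncating and smoothing on each half-line shows that $\mathcal C_j$ is a core. A tensor sum of self-adjoint operators is essentially self-adjoint on the tensor product of cores (Reed and Simon, 1980, Theorem VIII.33). So $\mathcal C$ is a core for $A^0$ in every dimension.

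For $g\in\operatorname{Dom}A$, the product rule gives $\chi_Rg\in\operatorname{Dom}A$ and

$$
A(\chi_Rg)=\chi_RAg-2\rho^{-1}\nabla\chi_R\cdot\nabla g+gA\chi_R.
$$

Since $\nabla U$ grows at most linearly, $A\chi_R$ is bounded uniformly in $R$ and tends to zero pointwise. Thus $\chi_Rg\to g$ in graph norm, and we may assume that $g$ has compact support.

Testing against functions $he^U$ then shows that $g\in\operatorname{Dom}A^0$, with $A^0g=Ag-\rho^{-1}\nabla U\cdot\nabla g$. Take $g_n\in\mathcal C$ converging to $g$ in the graph norm of $A^0$. Fix $R$ with $\chi_R=1$ near the support of $g$. Then $\chi_Rg_n\in\mathcal C$ converges to $g$ in the graph norm of $A$, because $U$ and $\nabla U$ are locally bounded.

For $i\ne j$ and $g\in\mathcal C$ we have

$$
\partial_iA_jg=A_j\partial_ig+\partial_{ij}U\,J_j\quad(i\in\gamma),\qquad \delta_iA_jg=A_j\delta_ig.
$$

The second identity holds because all models share the same function $U$. As functions of coordinate $j$, both $\partial_ig$ and $\delta_ig$ lie in $\mathcal C_j$. Integrating by parts first in coordinate $i$ and then in coordinate $j$ gives

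$$
\begin{aligned}
\langle A_ig,A_jg\rangle&=\rho^{-1}\mathcal E_j(\partial_ig)+\beta_i\mathcal E_j(\delta_ig)+\int\partial_{ij}U\,J_iJ_j\,d\pi\\
&=\|\partial_iJ_j\|^2+\rho\beta_j\|\delta_jJ_i\|^2+\rho\beta_i\|\delta_iJ_j\|^2+\beta_i\beta_j\|\delta_i\delta_jg\|^2+\int\partial_{ij}U\,J_iJ_j\,d\pi.
\end{aligned}
$$

Sum over $i\ne j$. The off-diagonal part of $\nabla^2U$ has norm at most $2L$, which gives (7). ∎

For $j\notin\gamma$, let $J_j^\pm$ be the limits of $J_j$ at $x_j=0\pm$ in model $\gamma\cup\{j\}$, and put $\bar J_j=(J_j^++J_j^-)/2$. Set $\bar J_j=0$ when $j\in\gamma$. By (6), $J_j^+-J_j^-=p_j\delta_jg$.

**Lemma 3.** *For $g\in\mathcal C$,*

$$
\int|\partial_jU|J_j^2\,d\pi+2\kappa_j\|\bar J_j\|^2\le16\big(L^{1/2}\|J_j\|^2+L^{-1/2}\|A_jg\|^2\big)+3\beta_j\|\delta_jg\|^2.
$$

*Proof.* Fix the other coordinates and work on the $x_j$ line. Put

$$
h=J_j,\quad k=h'-U'h=-A_jg,\quad b=h(0+)-h(0-),\quad \bar h=\tfrac12\{h(0+)+h(0-)\}.
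$$

With $\ell=L^{-1/2}$, let $S=\int(\ell^{-1}h^2+\ell k^2)e^{-U}$.

By reflection we may assume $U'(0)\ge0$. Then $U\ge U(0)-1/2$ on $[0,\ell]$. Since $(he^{-U})'=ke^{-U}$,

$$
h(0+)e^{-U(0)}=\int_0^\ell\{\ell^{-1}h-(1-t/\ell)k\}e^{-U}\,dt.
$$

Cauchy–Schwarz gives $h(0+)^2e^{-U(0)}\le\frac43e^{1/2}S\le2.2S$. Hence

$$
\bar h^2e^{-U(0)}\le4.4S+\tfrac12b^2e^{-U(0)}.
$$

Let $s$ be $\ell U'$ truncated to $[-1,1]$. Then $|s'|\le1/\ell$ and $|U'|\le sU'+1/(4\ell)$. Integrating $(sh^2e^{-U})'$ over both half-lines gives

$$
\int sU'h^2e^{-U}=-\int(s'h^2+2shk)e^{-U}-2s(0)\bar hb\,e^{-U(0)}.
$$

Therefore $\int|U'|h^2e^{-U}\le\frac94S+(\bar h^2+b^2)e^{-U(0)}$. Combining the two bounds,

$$
\int|U'|h^2e^{-U}+2\bar h^2e^{-U(0)}\le16S+3b^2e^{-U(0)}.
$$

Multiply by $\kappa_j$, integrate over the other coordinates, and use $\kappa_jp_j^2\le\beta_j$. ∎

#### The generator of the sampler

The paths are right-continuous and $\nu$ is invariant, so $P_t$ is a strongly continuous contraction semigroup on $L^2(\nu)$. Let $G$ be its generator.

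Let $\mathcal R$ be the set of functions $f=\int_0^\infty e^{-t}P_th\,dt$ with $h$ bounded and Borel. This set is dense and invariant under $P_t$, and $Gf=f-h$ is bounded. Put $D(f)=-\langle Gf,f\rangle$, so that $\frac d{dt}\|P_tf\|^2=-2D(P_tf)$.

For $z\in E_\gamma$, $j\notin\gamma$ and $a=\pm1$, let $z^{j,a}$ be the state obtained by adding $j$ with velocity $a$. Write

$$
\Delta_jf(z,a)=f(z^{j,a})-f(z),\qquad [W]_j=\frac12\sum_{a=\pm1}\int_{\{j\notin\gamma\}}W(z,a)\,\nu(dz).
$$

Superscripts "in" and "out" denote limits along the flow just before and just after $z^{j,a}$. Inside $[\cdot]_j$, a function without a superscript is evaluated at $z$.

A *test function* vanishes for large $|x|$ and, for each model and velocity, is $C^1$ up to the boundary on each orthant. For such $\psi$ let

$$
\psi^\dagger=-v\cdot\nabla\psi+\sum_j(-v_j\partial_jU)^+(F_j\psi-\psi).
$$

**Lemma 4.** *For $f\in\mathcal R$ and every test function $\psi$,*

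$$
\langle Gf,\psi\rangle=\langle f,\psi^\dagger\rangle-\rho\langle f-\Pi f,\psi\rangle+\sum_j\kappa_j\big[(f+\Delta_jf)(\psi^{\rm in}-\psi^{\rm out})-p_j\Delta_jf\,(\psi^{\rm in}-\psi)\big]_j. \tag{8}
$$

*Moreover,*

$$
D(f)\ge\rho\|f-\Pi f\|^2+\frac14\sum_j\int|\partial_jU|(F_jf-f)^2\,d\nu+\frac12\sum_j\beta_j[(\Delta_jf)^2]_j. \tag{9}
$$

*Proof.* Let $q$ and $Q$ be the total rate and the kernel of all the Poisson transitions, and let $z_t$ be the flow from $z$. Before the first crossing, conditioning on the first transition gives

$$
f(z)=\int_0^se^{-\int_0^t(1+q)}(h+qQf)(z_t)\,dt+e^{-\int_0^s(1+q)}f(z_s).
$$

At the crossing, $f(z_s)$ is replaced by its average over the decision to remove the variable. It follows that $f$ is locally Lipschitz along the flow between crossings, and that

$$
f^{\rm out}=f+\Delta_jf,\qquad f^{\rm in}=f+(1-p_j)\Delta_jf.
$$

It also follows that, almost everywhere,

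$$
Gf=G_0f+\rho(\Pi f-f)+\frac12\sum_{j\notin\gamma}\sum_a\beta_j\Delta_jf,\qquad G_0f=v\cdot\nabla f+\sum_jr_j(F_jf-f).
$$

For $u=f$ or $u=f^2$, integrate by parts along the lines parallel to $v$. Almost every such line avoids the points where two active coordinates vanish. The density of $\nu$ at $z^{j,a}$ is $\kappa_j/2$ times its density at $z$, so

$$
\langle G_0u,\psi\rangle=\langle u,\psi^\dagger\rangle+\sum_j\kappa_j[u^{\rm in}\psi^{\rm in}-u^{\rm out}\psi^{\rm out}]_j.
$$

Taking $u=f$ gives (8).

Next take $u=f^2$ and $\psi=\chi_R$. We have

$$
G_0(f^2)=2fG_0f+\sum_jr_j(F_jf-f)^2,
$$

$$
(f^2)^{\rm in}-(f^2)^{\rm out}=-2p_jf\Delta_jf-p_j(2-p_j)(\Delta_jf)^2.
$$

The terms in $f\Delta_jf$ cancel against those from the addition of variables. Let $R\to\infty$, using Fatou's lemma for the flip term and bounded convergence elsewhere. This gives

$$
2D(f)\ge2\rho\|f-\Pi f\|^2+\sum_j\int r_j(F_jf-f)^2\,d\nu+\sum_j\beta_j(2-p_j)[(\Delta_jf)^2]_j.
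$$

Averaging over the sign of $v_j$ replaces $r_j$ by $|\partial_jU|/2$, and (9) follows. ∎

**Lemma 5.** *Let $f\in\mathcal R$. For $g\in\mathcal D$,*

$$
\langle Gf,g\rangle^2\le2D(f)\,\mathcal E(g). \tag{10}
$$

*For $g\in\operatorname{Dom}A$,*

$$
\big(\langle Gf,\rho^{-1}v\cdot\nabla g\rangle-\langle f,Ag\rangle\big)^2\le D(f)\big\{(5+48\theta+4\theta^2)\mathcal E(g)+(16+2\theta)L^{-1/2}\|Ag\|^2\big\}. \tag{11}
$$

*Proof.* By Lemma 2 it suffices to take $g\in\mathcal C$. For $\psi=g$ we have $\psi^{\rm in}=\psi^{\rm out}=g+\delta_jg$, so (8) becomes

$$
\langle Gf,g\rangle=-\langle f-\Pi f,v\cdot\nabla g\rangle-\sum_j\beta_j[\Delta_jf\,\delta_jg]_j.
$$

Cauchy–Schwarz and (9) give (10).

Now take $\psi=v\cdot J$ with $J=\rho^{-1}\nabla g$. Direct calculation gives

$$
\psi^\dagger=\sum_{j\in\gamma}A_jg-\sum_{i\ne j}v_iv_j\partial_iJ_j-\sum_jv_j|\partial_jU|J_j.
$$

At $z^{j,a}$ we have

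$$
\psi^{\rm in}-\psi^{\rm out}=-p_j\delta_jg,\qquad \psi^{\rm in}-\psi=a\bar J_j-\tfrac12p_j\delta_jg+\sum_{i\ne j}v_i\delta_jJ_i.
$$

In (8), the term $\kappa_j[f(\psi^{\rm in}-\psi^{\rm out})]_j$ equals $\int_{\{j\notin\gamma\}}fA_jg\,d\nu$. It therefore supplies the missing part of $\langle f,Ag\rangle$, and

$$
\begin{aligned}
\langle f,Ag\rangle-\langle Gf,\psi\rangle={}&\Big\langle f-\Pi f,\ \rho\,v\cdot J+\sum_{i\ne j}v_iv_j\partial_iJ_j\Big\rangle-\frac12\sum_j\big\langle F_jf-f,\ v_j|\partial_jU|J_j\big\rangle\\
&+\sum_j\beta_j\Big[\Delta_jf\Big\{(1-\tfrac12p_j)\delta_jg+a\bar J_j+\sum_{i\ne j}v_i\delta_jJ_i\Big\}\Big]_j.
\end{aligned}
$$

Match these three terms with the three terms of (9). Distinct products of signs are orthogonal, so by Cauchy–Schwarz the square of the left side is at most $D(f)\,C(g)$, where

$$
C(g)=\rho\|J\|^2+\frac2\rho\sum_{i\ne j}\|\partial_iJ_j\|^2+\sum_j\int|\partial_jU|J_j^2\,d\pi+2\sum_j\beta_j\Big(\|\delta_jg\|^2+\|\bar J_j\|^2+\sum_{i\ne j}\|\delta_jJ_i\|^2\Big).
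$$

Apply Lemma 3, using $\beta_j\le\kappa_j$, and then (7), using $2/\rho=2\theta L^{-1/2}$. This gives

$$
C(g)\le5\mathcal E(g)+16L^{1/2}\|J\|^2+(16+2\theta)L^{-1/2}\big(\|Ag\|^2+2L\|J\|^2\big).
$$

Since $\|J\|^2\le\mathcal E(g)/\rho$, we obtain (11). ∎

#### The lower bound

Take $g\in\mathcal D$ with mean zero and norm one. For $f\in\mathcal R$, integrating (10) in time gives

$$
\langle f-P_tf,g\rangle^2\le t\,\mathcal E(g)\big(\|f\|^2-\|P_tf\|^2\big).
$$

Let $f\to g$ in $L^2(\nu)$, and put $y=\|P_tg\|$. Then $(1-y)^2\le t\mathcal E(g)(1-y^2)$, so

$$
y\ge\frac{1-t\mathcal E(g)}{1+t\mathcal E(g)}.
$$

Letting $\mathcal E(g)\downarrow\Lambda$ proves the lower bound. It also gives $\Lambda t_{\rm rel}\ge\tanh(1/2)>0.46$.

#### The upper bound

We may assume $\Lambda>0$. Theorem 3(a), whose proof is independent, gives $\Lambda\le L/\rho$. Equivalently,

$$
L^{-1/2}\le\theta/\Lambda,\qquad(\rho\Lambda)^{-1/2}\le\theta/\Lambda,\qquad\rho^{-1}\le\theta^2/\Lambda. \tag{12}
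$$

On mean-zero functions define $Tf=\rho^{-1}v\cdot\nabla A^{-1}\Pi f$. Then $\Pi T=0$ and $\|Tf\|\le(\rho\Lambda)^{-1/2}\|\Pi f\|$. Hence

$$
|\langle f,Tf\rangle|\le\frac{\|f\|^2}{2\sqrt{\rho\Lambda}}. \tag{13}
$$

Let $f\in\mathcal R$ have mean zero, and put $M=(5+64\theta+6\theta^2)/\Lambda$. Apply (11) to $g=A^{-1}\Pi f$, which satisfies $\mathcal E(g)\le\|\Pi f\|^2/\Lambda$. With (12), this gives

$$
\langle Gf,Tf\rangle\ge\|\Pi f\|^2-\sqrt{MD(f)}\,\|\Pi f\|\ge\tfrac12\|\Pi f\|^2-\tfrac12MD(f).
$$

Next take $g=A^{-1}\Pi Gf$. Then $\mathcal E(g)=\langle Gf,g\rangle$, so (10) implies $\mathcal E(g)\le2D(f)$. By (9),

$$
|\langle f,TGf\rangle|\le\|f-\Pi f\|\sqrt{\mathcal E(g)/\rho}\le\sqrt2\,D(f)/\rho.
$$

Apply both estimates to $f_t=P_tf$, and add $\|f_t-\Pi f_t\|^2\le D(f_t)/\rho$. We obtain

$$
\|f_t\|^2\le2\frac d{dt}\langle f_t,Tf_t\rangle+(M+4/\rho)D(f_t).
$$

Since $\int_0^\infty D(f_t)\,dt\le\|f\|^2/2$, equations (12) and (13) give

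$$
\int_0^\infty\|f_t\|^2\,dt\le\frac{2.5+34\theta+5\theta^2}{\Lambda}\|f\|^2\le\tau\|f\|^2,\qquad\tau=\frac{22(1+\theta^2)}{\Lambda}.
$$

Let $I(t)=\int_t^\infty\|f_s\|^2\,ds$. The last bound, applied to $f_t$, says that $I\le-\tau I'$. Thus $I(t)\le\tau e^{-t/\tau}\|f\|^2$. Since $\|f_s\|$ is non-increasing, $\tau\|f_{t+\tau}\|^2\le I(t)$.

It follows that $\|f_t\|^2\le e^{1-t/\tau}\|f\|^2$ for $t\ge\tau$, and this is trivial for $t\le\tau$. Density of $\mathcal R$ proves the upper bound, and $t_{\rm rel}\le3\tau$. ∎

### A.3 Proof of Theorem 3

**Part (a).** Functions of $\gamma$ alone give $\Lambda\le\Lambda_{\rm mod}$.

Let $g_N$ be $x_1$ truncated to $[-N,N]$. Then $\delta_jg_N=0$ for every $j$, so $\mathcal E(g_N)\le\pi(1\in\gamma)/\rho$. Condition on $1\in\gamma$ and on the other coordinates. The conditional density of $x_1$ has Fisher information $\mathbb E\,\partial_1^2U\le L$. By the Cramér–Rao inequality its variance is at least $1/L$, and may be infinite. Fatou's lemma gives

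$$
\liminf_N\operatorname{Var}_\pi(g_N)\ge\pi(1\in\gamma)/L.
$$

Hence $\Lambda\le L/\rho$.

**Part (b).** On a coordinate line, $U\le U(0)+1/2$ on at least one of $[-\ell,0]$ and $[0,\ell]$, where $\ell=L^{-1/2}$. Averaging over that interval gives

$$
h(0)^2e^{-U(0)}\le2e^{1/2}\int(\ell^{-1}h^2+\ell h'^2)e^{-U}. \tag{14}
$$

Let $g_*$ be the mean of $g$ in the full model, and put $I_\gamma=\int_{\mathbb R^\gamma}(g-g_*)^2\pi_\gamma$. The Poincaré inequality bounds $I_\gamma$ by a multiple of $\mathcal E(g)$ for the full model. For $j\notin\gamma$, (14) gives

$$
I_\gamma\le2\|\delta_jg\|^2+C\big(I_{\gamma\cup\{j\}}+\|\partial_jg\|^2\big),
$$

with $C$ independent of $g$. Downward induction on $|\gamma|$ gives $\operatorname{Var}_\pi(g)\le\sum_\gamma I_\gamma\le C'\mathcal E(g)$.

**Part (c).** We use two facts from Brascamp and Lieb (1976). If $\nabla^2U\succeq mI$, then $\mu\propto e^{-U}$ satisfies $\operatorname{Var}_\mu(h)\le m^{-1}\int|\nabla h|^2\,d\mu$. Also, each coordinate marginal $\phi_j$ satisfies $(-\log\phi_j)''\ge m$.

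**Lemma 6.** *Let $\mu\propto e^{-U}$ on $\mathbb R^k$, with $mI\preceq\nabla^2U\preceq LI$. For $h\in H^1(\mu)$,*

$$
\sum_{j=1}^k\phi_j(0)\{\mu(h\mid x_j=0)-\mu(h)\}^2\le18L^2m^{-5/2}\int|\nabla h|^2\,d\mu.
$$

*Proof.* By density and (14), we may take $h\in C_c^\infty$. In this proof, norms are those of $L^2(\mu)$. Let $h_j(t)=\mu(h\mid x_j=t)$. It suffices to prove

$$
\sum_j\int h_j'^2\phi_j\le9(L/m)^2\|\nabla h\|^2, \tag{15}
$$

$$
\phi_j(0)\{h_j(0)-\mu(h)\}^2\le2m^{-1/2}\int h_j'^2\phi_j. \tag{16}
$$

For (15), put $W_j=\partial_jU-\mu(\partial_jU\mid x_j)$. Differentiation gives

$$
h_j'=\mu(\partial_jh-hW_j\mid x_j),\qquad(-\log\phi_j)''=\mu(\partial_j^2U-W_j^2\mid x_j).
$$

In particular, $\mu(W_j^2\mid x_j)\le L$. Set $s_j=h_j'(x_j)$ and $Y=\sum_js_jW_j$. Then $Y$ has mean zero and

$$
\|s\|^2=\int s\cdot\nabla h\,d\mu-\int hY\,d\mu\le\|\nabla h\|\big(\|s\|+m^{-1/2}\|Y\|\big). \tag{17}
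$$

We bound $\|Y\|$ by duality. Let $B_j=-\partial_j^2+\partial_jU\,\partial_j$ and $B=\sum_jB_j$. For $\xi\in C_c^\infty$, integration by parts gives

$$
\langle B_i\xi,B_j\xi\rangle=\|\partial_{ij}\xi\|^2+\int\partial_{ij}U\,\partial_i\xi\,\partial_j\xi\,d\mu.
$$

Thus $\|B\xi\|^2\ge\|\nabla^2\xi\|^2+m\|\nabla\xi\|^2$, and $\sum_j\|B_j\xi\|^2\le(L/m)\|B\xi\|^2$.

For $i\ne j$ we have $\partial_i(s_jW_j)=s_j\partial_{ij}U$. The off-diagonal part of $\nabla^2U$ now has norm at most $L-m\le L$. Therefore

$$
\langle Y,B\xi\rangle=\sum_j\langle s_jW_j,B_j\xi\rangle+\sum_{i\ne j}\int s_j\,\partial_{ij}U\,\partial_i\xi\,d\mu\le2Lm^{-1/2}\|s\|\,\|B\xi\|.
$$

The cutoff argument of Lemma 2 shows that $C_c^\infty$ is a core for $B$. Since $B$ has a spectral gap, $B(C_c^\infty)$ is dense among mean-zero functions. Hence $\|Y\|\le2Lm^{-1/2}\|s\|$, and (17) gives (15).

For (16), write $\phi=\phi_j$, and let $X_1,X_2$ be independent with density $\phi$. Put $a(t)=\mathbb P(X_1>t)$ for $t>0$, and $a(t)=-\mathbb P(X_1<t)$ for $t<0$. Then $\mu(h)-h_j(0)=\int h_j'a$. By Cauchy–Schwarz, it is enough to show that $\phi(0)\int a^2/\phi\le2m^{-1/2}$.

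Strong log-concavity gives $\phi(0)\phi(t+y)\le\phi(t)\phi(y)e^{-mty}$ for $t,y\ge0$. It follows that

$$
\phi(0)\int_0^\infty\frac{a^2}\phi\le\mathbb E\Big(\mathbf 1_{\{X_1,X_2>0\}}\int_0^{X_1}e^{-mtX_2}\,dt\Big).
$$

The inner integral is at most

$$
\min\{X_1,1/(mX_2)\}\le m^{-1/2}+(X_1-X_2)^+.
$$

Adding the corresponding bound for the negative half-line gives

$$
\phi(0)\int\frac{a^2}\phi\le m^{-1/2}+\tfrac12\mathbb E|X_1-X_2|\le2m^{-1/2},
$$

since $\operatorname{Var}(X_1)\le1/m$. ∎

Let $\mu_\gamma=\pi(\cdot\mid\gamma)$ and $\bar g(\gamma)=\mu_\gamma(g)$. The within-model Poincaré inequalities and the definition of $\Lambda_{\rm mod}$ give

$$
\operatorname{Var}_\pi(g)\le\frac1m\|\nabla g\|^2+\frac1{\Lambda_{\rm mod}}\sum_\gamma\sum_{j\notin\gamma}\pi(\gamma)\beta_j\{\bar g(\gamma\cup\{j\})-\bar g(\gamma)\}^2. \tag{18}
$$

Write $\gamma'=\gamma\cup\{j\}$. By (1), conditioning $\mu_{\gamma'}$ on $x_j=0$ gives $\mu_\gamma$. Consequently,

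$$
\bar g(\gamma')-\bar g(\gamma)=\mu_\gamma(\delta_jg)+\{\mu_{\gamma'}(g)-\mu_{\gamma'}(g\mid x_j=0)\}.
$$

Also by (1), $\pi(\gamma)\beta_j=p_j\pi(\gamma')\phi_{\gamma',j}(0)$, where $\phi_{\gamma',j}$ is the marginal density of $x_j$ under $\mu_{\gamma'}$.

Apply Jensen's inequality to the first term of the difference. For the second, sum over $j\in\gamma'$ and apply Lemma 6 in model $\gamma'$. The double sum in (18) is then at most

$$
2\sum_j\beta_j\|\delta_jg\|^2+36L^2m^{-5/2}\|\nabla g\|^2.
$$

Since $\sum_j\beta_j\|\delta_jg\|^2\le\mathcal E(g)$ and $\|\nabla g\|^2\le\rho\,\mathcal E(g)$, part (c) follows. ∎
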